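\documentclass[a4paper,12pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}

\begin{document}
\vspace*{3\baselineskip}

\hangindent=0.55\textwidth \hangafter=0
\noindent
{\small binding neuron, neural net, delayed feedback, interspike interval distribution, complete mixability, computability in the limit}
\vskip 3\baselineskip

\begin{center}
{\Large\bf OUTPUT STATISTICS OF BINDING NEURON NETS\\[8pt] WITH COMMENSURATE DELAYS}
\vskip 2\baselineskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hangindent=\parindent\hangafter=0\noindent
{\small Finite nets of binding neurons with threshold 2 and memory $\tau$ are studied. All lines are excitatory, hold one impulse, and have delays which are integer multiples of $\tau$. The only input is one Poisson stream of intensity $\lambda$. The interspike interval (ISI) distribution is understood as the almost sure limit of the output histogram. We prove that a distribution with bounded support is the ISI distribution of some net at some $\lambda$ if and only if finitely many random variables with this distribution can be coupled so that their sum is a positive integer multiple of $\tau$. Every distribution with a nonzero absolutely continuous part can be so coupled. A bounded nonnegative function of $\lambda$ is the output intensity of some net if and only if it is computable in the limit. The nets which prove sufficiency rely on exact timing, and their output consists of ever longer periodic pieces. One more net has a regenerative output whose intensity is not a computable number.}
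\vskip 2\baselineskip

\section{Introduction}

A Poisson stream has no temporal structure, but a neuron driven by it may fire in a highly structured way. Vidybida \cite{V14} singled out two mechanisms which could be responsible: (i) a neuron needs several impulses to fire, and (ii) its spikes return to it after a delay. He tested them on a binding neuron (BN) with one feedback line, and found an interspike interval (ISI) density with jumps and a Dirac $\delta$-function. He offered this as an indication of what neurons might do in larger nets with delayed connections.

Related exact results concern a single neuron. They include the ISI density without feedback \cite{V07}, with inhibitory feedback \cite{VK}, and for a class of threshold 2 models with excitatory feedback \cite{SV}, as well as the non-Markov character of the output \cite{V15}. For nets, it is known that spiking neurons can store real numbers as phases and compute with them \cite{Maass,LB}. The computing power drops when the responses are piecewise constant, as those of the BN are \cite{MR}. If, in addition, the delays are commensurate, a net can only copy and compare phases, and it becomes periodic once its input stops. On the other hand, systems which combine fixed delays with random events may fail to have long-run frequencies at all \cite{BKKR}. These results do not say which firing statistics can occur.

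This leaves the following question: which ISI distributions, and which input-output relations, can (i) and (ii) produce from a Poisson stream?

Here we answer it for finite excitatory nets of threshold 2 BNs whose delays are integer multiples of the memory $\tau$. All statistics are almost sure long-run averages. The results are as follows.
\begin{itemize}
\item A distribution with bounded support occurs, for some net and some input intensity $\lambda$, exactly when it satisfies one arithmetic condition, which we call closability (Theorem \ref{T1}). The condition can fail only for purely singular distributions.
\item The same distribution occurs in one net at all $\lambda$ exactly when it is also computable in the limit. A similar statement holds for uniformly closable families of distributions (Theorem \ref{T2}).
\item The bounded input-output relations are exactly the bounded nonnegative functions which are computable in the limit (Theorem \ref{T3}).
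\item Even if the output is regenerative, its intensity and the masses of its $\delta$-peaks may be noncomputable numbers (Theorem \ref{T4}).
\end{itemize}

Several ideas in the construction are borrowed. Storing numbers as phases against a pacemaker is from \cite{Maass}, and the coding of stacks is from \cite{SS}. Sampling by comparison and rejection goes back to \cite{vN}, and comparing quantities by a random competition to \cite{Fr}. Simulation with summable errors was used for chemical reaction networks in \cite{SCWB}. The closest precedent for Theorem \ref{T3} is \cite{CDS}, where computation with probability one in such networks is identified with computability in the limit. There the memory consists of unbounded molecule counts. In our nets the number of stored impulses is bounded, and all arithmetic must be extracted from the input noise.

\section{Methods}

We take $\tau$ as the unit of time. ``Almost surely'' is abbreviated as a.s.

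\subsection{Net of BNs}

A \emph{net} has finitely many neurons and finitely many lines. A line leads from a neuron to a neuron, has a positive integer delay, and holds at most one impulse. Loops and parallel lines are allowed. One neuron, $I$, receives a Poisson stream of intensity $\lambda>0$, and one neuron is the output. Initially all neurons and lines are empty.

An impulse which reaches a neuron at moment $t$ is stored during $[t;t+1[$. A neuron which stores two or more impulses emits one spike and becomes empty. The spike enters each outgoing line which is empty. As in \cite{V14}, this includes a line which has delivered its impulse at that same moment.

Let $t_0<t_1<\dots$ be the output spikes, and let $S(t)$ be their number up to time $t$. The net has \emph{ISI distribution} $\mu$ at $\lambda$ if a.s.\ there are infinitely many spikes and
$$
\frac1n\sum_{i=1}^n\delta_{t_i-t_{i-1}}\longrightarrow\mu\quad\text{weakly}.
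$$
It has \emph{output intensity} $f(\lambda)$ if $S(t)/t\to f(\lambda)$ a.s. Here $\mu$ is a nonrandom probability measure on $[0;\infty[$, and $f(\lambda)$ is a nonrandom number. For a stationary ergodic output these are the usual notions.

\subsection{Closable distributions}

A distribution $\mu$ on $[0;\infty[$ is \emph{$m$-closable} if there are random variables $u_1,\dots,u_m$, each with distribution $\mu$, such that
\begin{equation}\label{clos}
u_1+\dots+u_m\in\{1,2,3,\dots\}\quad\text{a.s.}
\end{equation}
It is \emph{closable} if this holds for some $m$. This is a version modulo 1 of complete mixability \cite{WW}, where the sum must be constant.

It is enough that the average of the $m$ marginals be $\mu$, since the variables can be permuted at random. The $m$-closable distributions form a convex set. This set is weakly closed, because couplings with tight marginals are tight and (\ref{clos}) defines a closed set of vectors.

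\begin{lemma}\label{Lac}
A distribution with a nonzero absolutely continuous part is closable.
\end{lemma}

\begin{proof}
Choose a probability measure $\rho\le\mathrm{const}\cdot\mu$ with bounded density and bounded support. Let $g$ be its density modulo 1. The convolution $g*g$ on the circle is continuous and positive on an arc. Hence some convolution power $g_k$ is bounded below by a positive constant. Under the probability measure
$$
\omega(dw)=\frac{\rho(dw_1)\cdots\rho(dw_k)}{g_k(w_1+\dots+w_k)}
$$
the sum of the coordinates is uniform modulo 1. The common marginal $\omega_1$ of $\omega$ satisfies $\omega_1\le C\mu$ for some $C\ge1$.

Take $m>2kC$. Then $\nu=(m\mu-2k\omega_1)/(m-2k)$ is a probability measure. Draw $m-2k$ variables from $\nu$ and, independently, a vector from $\omega$. Their total $s$ is uniform modulo 1. Draw one more vector from $\omega$, conditioned to have sum $-s$ modulo 1. Its unconditional distribution is again $\omega$. The $m$ variables obtained satisfy (\ref{clos}), and their average marginal is $\mu$.
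\end{proof}

\subsection{Computability in the limit}

A distribution is \emph{rational} if it consists of finitely many atoms with rational positions and masses. Let $F(\lambda)$, $\lambda>0$, be a function whose values are either real numbers or distributions on a fixed interval $[0;T]$. It is \emph{computable in the limit} if some algorithm, given a positive integer $n$ and a positive rational $r$, returns a rational value $A(n,r)$ of the same kind such that, for every $\lambda$,
\begin{equation}\label{lim}
A(n,r_n)\to F(\lambda)\quad\text{whenever}\quad|r_n-\lambda|\le2^{-n}\text{ for all }n.
\end{equation}
Convergence of distributions is weak. No rate of convergence is required, and $F$ need not be continuous. A single distribution is computable in the limit if it is the weak limit of a sequence of rational distributions listed by an algorithm.

\subsection{Derivation outline}

Sec.~\ref{nec} derives the restrictions which every net obeys. The converse is proved in layers. In Secs.~\ref{gates} and \ref{unif} a net is made to run any finite program which draws, copies and compares uniform random numbers. In Secs.~\ref{arith} and \ref{stacks} such a program performs arithmetic with growing accuracy, and runs an arbitrary algorithm with only finitely many faults. This computation is far too slow to supply each ISI separately. Therefore, in Sec.~\ref{play}, the net repeats one periodic pattern of spikes while it computes the next one. Closability is exactly what allows a distribution to be assembled from such patterns.

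\section{Main calculation}

\subsection{Restrictions valid for every net}\label{nec}

\begin{proposition}\label{Pclos}
Every ISI distribution of a net is closable.
\end{proposition}

\begin{proof}
By Lemma \ref{Lac} we may assume that the distribution $\mu$ is singular. Let the net have $K$ lines, and call time modulo 1 the \emph{phase}. Fix $n$ and group the ISIs into consecutive blocks of $n$.

Consider a block which starts at moment $t=t_{bn}$. Let $\Phi$ consist of the phase of $t$ and the delivery phases of the impulses which are then in the lines. Thus $|\Phi|\le K+1$. Neurons fire only when an impulse arrives, and delays are integers. So every later spike has either a phase in $\Phi$ or the phase of an input impulse which came after $t$. Call the block \emph{fresh} if one of its output spikes has a phase outside $\Phi$. The ISI which ends at the first such spike equals $\sigma-\phi$ modulo 1, where $\phi\in\Phi$ and $\sigma>t$ is an input moment within the block.

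We show that fresh blocks have frequency zero. Take an integer $H$ and $\varepsilon>0$. Since $\mu$ is singular, there is an open subset $O$ of the circle, of measure at most $\varepsilon$, which carries all of $\mu$ modulo 1. A fresh block contains at least one of the following:
\begin{itemize}
\item an ISI of length at least $H$;
\item an ISI which lies outside $O$ modulo 1;
\item an input moment $\sigma\in\,]t;t+nH]$ with phase in $\Phi+O$.
\end{itemize}
By weak convergence, the first event has upper frequency at most $n\mu([H;\infty[)$, and the second has frequency zero. Given the past up to $t$, the third has probability at most $\lambda nH(K+1)\varepsilon$. The strong law for martingale differences gives the same bound for its upper frequency. Let $\varepsilon\to0$, and then $H\to\infty$.

In a block which is not fresh, the phases of the output spikes perform a walk on $\Phi$. Erase the cycles of this walk as they appear. This divides all but at most $K$ of the $n$ ISIs into groups of size at most $K+1$, each with a positive integer sum. By repeating a group we see that its empirical distribution is $m$-closable with $m=(K+1)!$. Hence the histogram is within $K/n+o(1)$, in total variation, of an $m$-closable distribution. Since $n$ is arbitrary and these distributions form a closed set, $\mu$ is $m$-closable.
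\end{proof}

\begin{proposition}\label{Pcomp}
Fix a net and an integer $T$. There is an algorithm which satisfies (\ref{lim}), with $F(\lambda)$ the ISI distribution, at every $\lambda$ where this distribution exists and is carried by $[0;T]$. The same holds for the output intensity at every $\lambda$ where it exists and is at most $T$.
\end{proposition}

\begin{proof}
Take the ISIs completed by time $n$, truncate them at $T$, and round them down to multiples of $1/n$. Let $X_n$ be their histogram, or $\delta_0$ if there are none. For the intensity put $X_n=\min(T,S(n)/n)$. In both cases $\E_\lambda X_n\to F(\lambda)$ by dominated convergence.

Suppose that $[0;n]$ contains $k$ input moments $\sigma_1,\dots,\sigma_k$. Every spike moment is one of these plus an integer. So $X_n$ is constant on each cell into which the hyperplanes $\sigma_i\in\frac1n\mathbb Z$ and $\sigma_i-\sigma_j\in\frac1n\mathbb Z$ cut the cube $[0;n]^k$. The cells are rational polytopes, and $k$ has a Poisson distribution. Therefore, for rational $r$, one can compute a rational $A(n,r)$ within $1/n$ of $\E_rX_n$ (in total variation, for distributions). Finally, the input streams of intensities $r_n$ and $\lambda$ on $[0;n]$ are within $n2^{-n}$ of each other in total variation.
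\end{proof}

\subsection{Clock, gates and input}\label{gates}

Put $R=100$. Time will be cut into \emph{frames} of length $R$. In each frame the net takes a \emph{reading} of its input, which is either void or a number $\xi\in\,]0;1]$. The \emph{type} of the reading is one of ``void'', ``$\xi<1$'' and ``$\xi=1$''.

A \emph{frame automaton} has finitely many states and registers $x_1,\dots,x_k$. A register is either empty, as it is initially, or holds a number in $]0;1[$. We write $x_0=\xi$ if the current reading has type $\xi<1$; otherwise $x_0$ is empty. Each state prescribes one comparison $x_i<x_j$, which is false if either side is empty. The state, the result of the comparison and the type of the reading determine the next state and a simultaneous reassignment $x_i:=x_{\sigma(i)}$, $0\le\sigma(i)\le k$. Each state also prescribes a set of pairs $(s,i)$ with integers $0\le s<R$ and $1\le i\le k$. In frame $n$ the automaton \emph{emits} the moments $nR+s+x_i$ for those pairs whose register is not empty.

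\begin{lemma}\label{Lnet}
For every frame automaton there is a net whose output spikes are, up to a shift of time, exactly the emitted moments. Call a \emph{trial} the stretch from a frame with a nonvoid reading up to the next such frame. The pairs (reading, number of frames) of successive trials are independent and identically distributed (i.i.d.). The reading is distributed as $\min(E,1)$, with $E$ exponential of rate $\lambda$. The number of frames has a geometrically bounded tail.
\end{lemma}

\begin{proof}
A \emph{double line} is a pair of parallel lines with equal delays. A neuron fed only by double lines fires at every arrival and stores nothing.

\emph{Clock.} Connect $I$ to a neuron $C_0$ by a double line. Connect $C_0$ to itself and to a neuron $C$ by double lines of delay $R$. Sooner or later $I$ fires, and so does $C_0$. From then on the lines of delay $R$ are refilled at the very moments they deliver, so they reject all other spikes of $C_0$. Hence $C$ fires with period $R$. We take its first spike as the origin of time.

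\emph{Signals.} A neuron is a \emph{signal with offset} $s\in\mathbb Z$ if it fires only at moments $nR+s+x$ with $0\le x<1$, at most once for each $n\ge0$. The signal is then \emph{present} in frame $n$, with phase $x$. A signal whose phase is always 0 is a \emph{bit}. The clock is a bit which is always present. The spikes of a signal are more than $R-1$ apart. So a line of delay at most $R-1$ loses none of them, and brings the signal to a later offset.

We use four gates. Moments are given relative to $nR$. In each gate an unmatched impulse is forgotten before the next frame.
\begin{itemize}
\item \emph{And.} Bring two signals to the same offset of one neuron by single lines. It fires exactly when both are present, with the larger phase. In particular, a bit passes or blocks a phase.
\item \emph{Merge.} Bring any number of mutually exclusive signals to the same offset of one neuron by double lines. It repeats the one which is present. With one input this is a relay.
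\item \emph{Compare.} Bring signals with phases $x$ and $y$ to offsets $s$ and $s+1$ of one neuron by single lines. It fires, at $s+1+y$, exactly when both are present and $y<x$.
\item \emph{Not.} Let a signal have offset $s$. Through double lines, make an auxiliary neuron fire at $s+1+x$ if the signal is present, and at $s+3$ by the clock. Lead a single line of delay 3 from it to a second neuron, which also gets a single clock impulse at $s+6$. If the signal is present, the line rejects the spike at $s+3$ and delivers before $s+5$. Otherwise it delivers at $s+6$. So the second neuron is a bit which is present exactly when the signal is absent.
\end{itemize}
Two Not gates give the bit ``the signal is present''. Each gate raises the largest offset by at most 6.

\emph{Input.} Send a single clock impulse to $I$ at each moment $a=nR+1$. Connect $I$ to neurons $G_1,G_2,G_3$ by single lines of delay 2. These three lines carry the same impulses. Call the frame \emph{clean} if they are empty just after moment $a$, that is, if they deliver nothing in $]a;a+2]$.

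In a clean frame $I$ did not fire at $a$, so it stores exactly the clock impulse. Let the next input impulse come at $a+E$. If $E<1$, the lines deliver at $a+2+E$. Otherwise they deliver nothing in $]a;a+3[$. Define the reading as $\min(E,1)$ in a clean frame, and as void otherwise.

Whether a frame is clean is determined at moment $a$, and the state of $I$ with these three lines is then the same in all clean frames. The strong Markov property of the Poisson stream makes the trials i.i.d., with $E$ exponential. A frame is clean whenever $]a-3;a]$ contains no input impulse, which gives the geometric tail.

To obtain the reading, give $G_i$ a single clock impulse at $a+i$. Deliveries from $I$ are at least 2 apart. So $G_i$ fires exactly when there is a delivery in $]a+i-1;a+i+1[$, and it does so at the later of its two arrivals. Thus $G_i$ is a signal with offset $i+1$. The reading equals 1 exactly when $G_1$ and $G_2$ are absent. It is less than 1 exactly when $G_1$ is absent and $G_2,G_3$ are present, and then it is the phase of $G_2$. In all other cases it is void.

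\emph{Automaton.} Represent each state by a bit and each register by a signal. Compute the three type bits, the signal $x_0$, and the bits ``true'' and ``false'' of all possible comparisons. And gates then give one bit for every triple (state, result of its comparison, type). Exactly one of these bits is present. The next state bits are merges of them. The next registers are merges of the signals $x_{\sigma(i)}$ passed by them.

Whatever the automaton, this takes at most 12 successive gates after offset 4. So all offsets are at most 76, and double lines can return the results to relays at offset 1 of the next frame. We may assume that the initial state is never entered again. Its bit is Not of the clock delayed by $R+1$, this delayed clock being a signal with offset 1 which is absent only in frame 0.

Finally, for each state and each of its pairs $(s,i)$, pass $x_i$ by the state bit. Lead the result through relays and a double line to the output neuron at offset $2R+s$. Induction on the frames completes the proof.
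\end{proof}

\subsection{Uniform numbers}\label{unif}

An \emph{order machine} is a finite program with finitely many registers taking values in $]0;1[$. In one step it may draw an independent uniform number into a register, copy registers simultaneously, branch on a comparison of two registers, or toss a coin with heads probability
$$
p=e^{-\lambda}.
$$
It starts by filling its registers with separate draws. By comparing a draw with a register $x$ it tosses an \emph{$x$-coin}, with heads probability $x$. By comparing two draws it tosses a fair coin.

\begin{lemma}\label{Lord}
Every order machine can be executed by a frame automaton, the number of steps by time $t$ being a.s.\ asymptotic to a positive multiple of $t$. If a bounded function of the machine's configuration has an a.s.\ limiting average over steps, then it has the same limiting average over time.
\end{lemma}

\begin{proof}
Each step consumes a block of trials. The first trial gives the coin, heads meaning $\xi=1$. Next, wait for a reading less than 1 and store it as $x$. Then wait for a reading greater than $x$. If that reading is 1, accept $x$ and end the block. Otherwise wait for a new $x$. The accepted value has density proportional to
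$$
\lambda e^{-\lambda x}\cdot\frac{e^{-\lambda}}{e^{-\lambda x}},
$$
so it is uniform. After the first trial, three successive readings of types $\xi=1$, $\xi<1$, $\xi=1$ always finish the block. Hence the blocks are i.i.d., and their lengths $d_k$, counted in frames, have finite variance.

Execute step $k$ in the first frame of block $k+1$, where no other comparison is needed. The resulting configuration lasts $d_{k+1}$ frames, and $d_{k+1}$ is independent of the first $k$ blocks. If $Z_k$ is a bounded function of this configuration, the strong law for martingale differences gives $\frac1n\sum_{k\le n}Z_k(d_{k+1}-\E d_1)\to0$ a.s. Both statements follow.
\end{proof}

\subsection{Arithmetic by comparisons}\label{arith}

To \emph{shrink} a register $x$, draw until a number less than $x$ appears, and put that number into $x$. This adds an independent standard exponential variable to $-\ln x$.

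Let a register $\eta=e^{-L}$ be given. We call $L$ the \emph{precision}. If we draw a number and shrink it repeatedly, the number of its values which exceed $\eta$ is Poisson with mean $L$. So the machine can run a loop $1+N$ times, where $N$ is a fresh Poisson variable with mean $L$.

A \emph{race} tests a coin as follows. Run two such loops, with variables $N_1$ and $N_2$, advancing the first on each head and the second on each tail. Heads win if head number $N_1+1$ comes before tail number $N_2+1$. Otherwise tails win. If the probabilities of heads and tails are $h\ge q>0$, then
\begin{equation}\label{race}
\Pr\{\text{tails win}\}\le e^{-L(h-q)^2/2}.
\end{equation}
Indeed, put $v=h+\sqrt{hq}\ge1$ and $w=q+\sqrt{hq}\le1$. Since $h/v+q/w=1$, the process $v^{-\#\mathrm{heads}}w^{-\#\mathrm{tails}}$ is a positive martingale starting from 1. When tails win, it is at least $v^{-N_1}w^{-N_2}$. By the maximal inequality, the probability of this is at most
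$$
\E\,v^{N_1}w^{N_2}=e^{L(v+w-2)}=e^{-L\left(1-\sqrt{1-(h-q)^2}\right)},
$$
which gives (\ref{race}).

An \emph{assignment} has a target $z=\alpha x+\beta$. Here $x$ is a register or the number $p$, and $(\alpha,\beta)$ is one of
$$
(\tfrac14,\tfrac14),\ (\tfrac14,\tfrac34),\ (4,-1),\ (4,-3),\ (\tfrac12,0),\ (\tfrac12,\tfrac12),\ (1,0),\ (0,0),\ (0,\tfrac18),\ (0,\tfrac58).
$$
Let $\bar z$ be the point of $[0;1]$ nearest to $z$.

\begin{lemma}\label{Lass}
There is a subroutine which terminates a.s.\ and returns one of its own draws. For $L\ge1$ the returned number is within $2L^{-1/3}$ of $\bar z$, except with probability at most
$$
2e^{-L^{2/3}}+(L+1)e^{-L^{1/3}/128}.
$$
\end{lemma}

\begin{proof}
Given a number $y$, toss a $y$-coin and an $x$-coin, with outcomes $Y,X\in\{0,1\}$. Then declare heads with probability $\frac12+(Y-\alpha X-\beta)/16$. This is a multiple of $1/128$ in $[\frac14;\frac34]$, so seven fair tosses suffice. The compound coin has $h-q=(y-z)/8$. Call $y$ \emph{high} if heads win a race with this coin.

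Draw $1+N$ candidates $y$ and test each. Return the smallest high candidate or, if there is none, the largest candidate.

Put $d=L^{-1/3}$. By (\ref{race}) and its symmetric version, the probability that some candidate with $y\le z-d$ is high, or some candidate with $y\ge z+d$ is not, is at most $(L+1)e^{-Ld^2/128}$. A given subinterval of $[0;1]$ of length $d$ contains no candidate with probability at most $e^{-Ld}$. Apply this to $[1-d;1]$ and, if $\bar z+2d\le1$, to $[\bar z+d;\bar z+2d]$. Outside these events the returned number lies in $[\bar z-d;\bar z+2d]$.
\end{proof}

The precision is managed as follows. Initially $\eta$ is drawn and shrunk $k_0-1$ times, where $k_0\ge3$. After each assignment, copy $\eta$ and run a loop of length $1+N$ which shrinks the copy 4096 times per pass. The copy becomes the new $\eta=e^{-L'}$. For $s=1/2048$ we have $(1+s)^{-4096}\le\frac14$, so
\begin{equation}\label{grow}
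\Pr\{L'<512L\mid L\}\le e^{512sL}\,\E\,(1+s)^{-4096N}\le e^{L/4-3L/4}=e^{-L/2}.
\end{equation}

Call an assignment \emph{faulty} if $L<10^6$, or its result is farther than $2L^{-1/3}$ from $\bar z$, or it is followed by $L'<512L$. By Lemma \ref{Lass} and (\ref{grow}), the probability of a fault, given the past, is at most $C_*/L^2$ with an absolute constant $C_*$. At assignment number $i=0,1,\dots$ the precision is at least a sum of $k_0+i$ independent standard exponentials. Therefore, for any program,
\begin{equation}\label{faults}
\E\,(\text{total number of faults})\le\sum_{i\ge0}\frac{C_*}{(k_0+i-1)(k_0+i-2)}=\frac{C_*}{k_0-2}.
\end{equation}
We fix $k_0$ so that this is at most $1/3$. In particular, a.s.\ there are only finitely many faults.

\subsection{Stacks}\label{stacks}

A \emph{stack program} has a finite control, several binary stacks and several numeric variables. Its instructions are: push a bit; pop a known top bit; read the top of a stack (0, 1 or empty); toss a fair coin; set $y:=0$, $y:=p$, or $y:=(y+b)/2$ with $b\in\{0,1\}$; compare two numeric variables. With the stacks it can run any algorithm. With $y:=0$ and the halvings it can write any dyadic number of $[0;1[$ into $y$.

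An order machine simulates a stack program as follows. As in \cite{SS}, the stack $b_1\dots b_k$, with top $b_1$, has the code $\sum_j(2b_j+1)4^{-j}$. The code is 0 for an empty stack, lies in $[\frac14;\frac12[$ for top 0, and lies in $[\frac34;1[$ for top 1. Push and pop are the assignments
$$
x:=(x+2b+1)/4,\qquad x:=4x-2b-1.
$$
To \emph{start} the program, assign 0 to the stack registers, and assign $\frac18$ and $\frac58$ to two threshold registers. A stack is read by comparison with the thresholds. Numeric variables are set by assignments. Every simulated instruction terminates a.s., whether faults occur or not.

\begin{lemma}\label{Lst}
Number the assignments $i=0,1,\dots$ from a start. As long as none of them is faulty, all stacks are read correctly. A numeric variable which was last set to 0 or $p$ by assignment $i$ is within $0.04\cdot8^{-i}$ of its ideal value.
\end{lemma}

\begin{proof}
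Assignment $i$ has $L\ge512^i\cdot10^6$, so its error is at most $e_i=0.02\cdot8^{-i}$. For a stack of height $k$ consider the quantity $4^k\,|\text{register}-\text{code}|$. A push or pop performed by assignment $i$ leaves the height at most $i$, and increases this quantity by at most $4^ie_i$. So the quantity never exceeds $\sum_i4^ie_i=0.04$. The thresholds have errors at most $0.02$, and every code is at distance at least $\frac18$ from $\frac18$ and $\frac58$. By induction every reading is correct. For a numeric variable, the bound $2e_i$ is preserved when the error is halved and at most $e_i$ is added.
\end{proof}

\subsection{Playing patterns}\label{play}

Fix a multiple $\Lambda$ of $R$ and an integer $M$. A \emph{pattern} $\pi$ is a set of at most $M$ points, counted with multiplicity, on the circle $\mathbb R/\Lambda\mathbb Z$. It is \emph{rational} if its points are. Its \emph{gaps} are the lengths of the arcs between cyclically consecutive points. They add up to $\Lambda$ unless $\pi$ is empty. For a bounded continuous $\varphi$ on $[0;\infty[$ put
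$$
\Psi_\varphi(\pi)=\sum_{u\ \text{gap of}\ \pi}\varphi(u).
$$
This function is uniformly continuous on the patterns with a given number of points. For a finite nonempty list $\mathcal L$ of patterns, $\Psi_\varphi(\mathcal L)$ denotes the average over the list.

\begin{proposition}\label{Pplay}
Let an algorithm return, for each $n$ and each positive rational $r$, a finite nonempty list $\mathcal L(n,r)$ of rational patterns. There is a net with the following property for every $\lambda$ and $\varphi$. If $\Psi_\varphi(\mathcal L(n,r_n))\to c$ whenever $|r_n-\lambda|\le2^{-n}$ for all $n$, then
\begin{equation}\label{avg}
\frac1t\sum_{i\ge1:\ t_i\le t}\varphi(t_i-t_{i-1})\longrightarrow\frac c\Lambda\quad\text{a.s.}
\end{equation}
\end{proposition}

\begin{proof}
\emph{The program.} We use a stack program which works in rounds $n=1,2,\dots$. Round $n$ is as follows.
\begin{enumerate}
\item Set $y:=p$. For $j=1,\dots,4^n-1$ write $j4^{-n}$ into $y'$, and stop at the first $j$ with $y<y'$, or at the last $j$. Compute a positive rational $r$ within $4^{-n}$ of $-\ln(j4^{-n})$.
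\item Compute $\mathcal L(n,r)$ on the stacks.
\item For each pattern of the list, put the number of its points and their integer parts into the finite control. Write the fractional parts, cut to $n$ binary digits, into numeric variables. Then announce that this pattern is \emph{offered}.
\item Announce the end of the round.
\end{enumerate}
Suppose that there has been no fault since the start. The assignments of round $n$ have numbers $i\ge n$, so Lemma \ref{Lst} gives $|j4^{-n}-p|\le2\cdot4^{-n}$. Hence $|r-\lambda|\le2^{-n}$ for all $n\ge n_0(\lambda)$. The offered points are within $2^{1-n}$ of the intended ones. Thus the average of $\Psi_\varphi$ over the offers of round $n$ tends to $c$, uniformly over faultless runs. Each round has only finitely many possible courses, so in a faultless run the number of instructions in the first $n$ rounds is bounded by a function of $n$.

\emph{The sampler.} This order machine works in stages. In each stage it starts the program anew, but keeps $\eta$. After each simulated instruction it makes a draw. If the draw is less than a register $\zeta$, it replaces $\zeta$ and the stage ends. In stage $j$ the register $\zeta$ is a product of $j$ independent uniform numbers. So the stage is a.s.\ finite, and it has at most $j$ instructions with probability at most $j2^{-j}$. By the Borel--Cantelli lemma and (\ref{faults}), a.s.\ all late stages are faultless, and the number of rounds completed in stage $j$ tends to infinity.

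For each offer the sampler draws a \emph{key}, and within a round it keeps a copy of the offer with the smallest key. At the end of a round this copy is saved. At the end of a stage the last saved copy becomes the \emph{result}. Initially all these copies are the empty pattern. The branches which depend on keys are padded to equal numbers of steps.

The keys thus affect neither the simulation nor the timing. Given all other randomness, the result $\pi^{(k)}$ after $k$ steps is therefore uniformly distributed over the offers of one round. A.s., for large $k$ this round belongs to a faultless stage, and its number tends to infinity. By dominated convergence,
\begin{equation}\label{psi}
\psi(k):=\E\,\Psi_\varphi(\pi^{(k)})\longrightarrow c.
\end{equation}
The fractional parts in a result come from different draws, so its points are a.s.\ distinct.

\emph{Independent copies.} A second order machine runs the sampler and works in \emph{beats}, each padded to the same number of steps. In beat $k$ it takes the maximum of three draws, and keeps in a register the minimum $\gamma_k$ of these maxima so far. It executes one step of the sampler and tosses a $\gamma_k$-coin. Every sixth head ends an \emph{epoch}. The result of the sampler is then copied into a \emph{display}, and the sampler is returned to its initial state, from which it refills all its registers.

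Let $D_j$ be the number of beats in epoch $j$. We need two facts.

First, $D_j\to\infty$ a.s. Indeed, $\gamma_k^3$ is the minimum of $k$ uniform numbers, so $\E\gamma_k^6=2/((k+1)(k+2))$. For fixed $b$, the probability of a head at beat $k$ followed by five more within $b$ beats is at most $b^5\E\gamma_k^6$, which is summable.

Second, a.s.\ the epochs which meet the first $k$ beats have lengths $O(k^{2/3})$. Indeed, the maximum drawn in beat $k$ is below $k^{-1/2}$ with probability $k^{-3/2}$, so a.s.\ $\gamma_k\ge k^{-1/2}$ for large $k$. Given the sequence $(\gamma_k)$, the probability of no head in beats $k,\dots,k+\lfloor k^{2/3}\rfloor$ is then at most $\exp(-k^{1/6}/2)$ for large $k$, which is summable.

Condition on all the $D_j$. The results $\pi_j$ of the epochs are then independent, and $\E\,\Psi_\varphi(\pi_j)=\psi(D_j)\to c$ by (\ref{psi}). Among the first $k$ beats, $\pi_j$ is displayed for $w_j$ beats, where $\sum w_j=k-O(1)$ and $\sum w_j^2=O(k^{5/3})$. By Hoeffding's inequality,
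$$
\Pr\Bigl\{\Bigl|\sum_jw_j\bigl(\Psi_\varphi(\pi_j)-\psi(D_j)\bigr)\Bigr|>\varepsilon k\Bigr\}\le2\exp(-\mathrm{const}\cdot\varepsilon^2k^{1/3}).
$$
This is summable in $k$. Hence the average of $\Psi_\varphi$ of the display over beats, and so over steps, tends to $c$ a.s.

\emph{The output.} Execute this machine by a frame automaton, as in Lemma \ref{Lord}, and add a counter of frames modulo $\Lambda/R$. In frame $n$ emit those points of the displayed pattern which lie in $[nR;(n+1)R[$ modulo $\Lambda$. By Lemma \ref{Lnet} a net does this.

Let $\pi(s)$ be the display at time $s$. Between its changes the output repeats $\pi(s)$ with period $\Lambda$. Since $D_j\to\infty$, there are $o(t)$ changes by time $t$, and each affects a bounded number of ISIs. So the sum in (\ref{avg}) equals $\Lambda^{-1}\int_0^t\Psi_\varphi(\pi(s))\,ds+o(t)$. Lemma \ref{Lord} gives (\ref{avg}).
\end{proof}

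\subsection{ISIs distribution}

Fix positive integers $m$ and $T$, and put $\Lambda=R\,(mT)!$ and $M=m\Lambda$. For a list $\mathcal L$ of nonempty patterns, let $\nu_{\mathcal L}$ be the histogram of all their gaps taken together. Since the gaps of each pattern add up to $\Lambda$,
$$
\Psi_\varphi(\mathcal L)=\Lambda\,\frac{\int\varphi\,d\nu_{\mathcal L}}{\int u\,\nu_{\mathcal L}(du)}.
$$
Apply (\ref{avg}) to $\varphi=1$ and to a countable dense set of continuous functions with compact support. This gives the following rule for the net of Proposition \ref{Pplay}.
\begin{quote}
$(*)$ Let $\mu$ have mean $W>0$, and let $\nu_{\mathcal L(n,r_n)}\to\mu$ whenever $|r_n-\lambda|\le2^{-n}$ for all $n$. Then at $\lambda$ the net has ISI distribution $\mu$ and output intensity $1/W$.
\end{quote}

Let $\mathcal F_n$ be the finite set of all lists of $n$ nonempty patterns with points in $\frac1n\mathbb Z$.

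\begin{lemma}\label{Llist}
If $\mu$ is an $m$-closable distribution on $[0;T]$, then $\nu_{\mathcal L_n}\to\mu$ for some $\mathcal L_n\in\mathcal F_n$.
\end{lemma}

\begin{proof}
Take $(u_1,\dots,u_m)$ as in (\ref{clos}), with sum $\ell\in\{1,\dots,mT\}$. Repeating these gaps $\Lambda/\ell$ times gives a pattern $\pi$ with at most $M$ points. Reweight the probability by $\ell/\E\ell$. The expectation of $\Psi_\varphi(\pi)$ becomes
$$
\frac1{\E\ell}\,\E\Bigl(\ell\cdot\frac\Lambda\ell\sum_i\varphi(u_i)\Bigr)=\frac{m\Lambda}{\E\ell}\int\varphi\,d\mu.
$$
Take the first $n$ patterns of an i.i.d.\ sequence with this distribution, and round their points to $\frac1n\mathbb Z$. By the law of large numbers the resulting lists a.s.\ have the required property.
\end{proof}

\begin{theorem}\label{T1}
A distribution with bounded support in $[0;\infty[$ is the ISI distribution of some net at some $\lambda>0$ if and only if it is closable. Moreover, for every $m$ and $T$ there is a single net such that each $m$-closable distribution on $[0;T]$ is its ISI distribution at some $\lambda\in\,]1;2[$. At that $\lambda$ the output intensity is the inverse of the mean ISI.
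\end{theorem}

\begin{proof}
Necessity is Proposition \ref{Pclos}. For sufficiency, enumerate effectively all finite nonempty lists of nonempty rational patterns as $\mathcal K_2,\mathcal K_3,\dots$. Define $\mathcal L(n,r)$ as follows. Find the longest initial part of the binary expansion which is common to all numbers within $2^{-n}$ of $r$. If its last two digits 1 stand $i\ge2$ places apart, return $\mathcal K_i$. In all other cases return $\mathcal K_2$. Take the net of Proposition \ref{Pplay}. It depends only on $m$ and $T$.

Given $\mu$, Lemma \ref{Llist} provides $i_1,i_2,\ldots\ge2$ with $\nu_{\mathcal K_{i_j}}\to\mu$. Put
$$
\lambda=1+\sum_{j\ge1}2^{-(i_1+\dots+i_j)}.
$$
This number is not dyadic. So, if $|r_n-\lambda|\le2^{-n}$, the common part is an initial part of the expansion of $\lambda$, and its length tends to infinity. Hence, for large $n$, $\mathcal L(n,r_n)=\mathcal K_{i_j}$ with $j\to\infty$. The mean of $\mu$ is at least $1/m$, and $(*)$ applies.
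\end{proof}

In this proof the description of $\mu$ is carried by $\lambda$. The next theorem says what is possible when $\lambda$ cannot be tuned.

\begin{theorem}\label{T2}
(a) Let $\mu_\lambda$, $\lambda>0$, be $m$-closable distributions on $[0;T]$, with $m$ and $T$ independent of $\lambda$. Some net has ISI distribution $\mu_\lambda$ at every $\lambda$ if and only if $\lambda\mapsto\mu_\lambda$ is computable in the limit.

(b) For a distribution $\mu$ with bounded support the following are equivalent: it is the ISI distribution of some net at some rational $\lambda$; it is the ISI distribution of one net at all $\lambda$; it is closable and computable in the limit.
\end{theorem}

\begin{proof}
(a) Necessity is Proposition \ref{Pcomp}. Conversely, let $A$ satisfy (\ref{lim}). Use the $L^1$ distance between distribution functions. It metrizes weak convergence on $[0;\Lambda]$ and is exactly computable for rational distributions. Let $\mathcal L(n,r)$ be the first list in $\mathcal F_n$ whose histogram is nearest to $A(n,r)$. By Lemma \ref{Llist} and the triangle inequality, $\nu_{\mathcal L(n,r_n)}\to\mu_\lambda$ whenever $|r_n-\lambda|\le2^{-n}$. Apply $(*)$.

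(b) The first property implies the third by Propositions \ref{Pclos} and \ref{Pcomp}, with $r_n=\lambda$. The third implies the second by (a), and the second implies the first.
\end{proof}

\subsection{Output intensity}

\begin{theorem}\label{T3}
A bounded function $f:\,]0;\infty[\,\to[0;\infty[$ is the output intensity of some net at all $\lambda$ if and only if it is computable in the limit.
\end{theorem}

\begin{proof}
Necessity is Proposition \ref{Pcomp}. Conversely, take $\Lambda=R$ and an integer $M>R\sup f$. Let $k$ be an integer of $[0;n]$ nearest to $nR\,A(n,r)/M$. Let $\mathcal L(n,r)$ consist of $k$ copies of a fixed rational pattern with $M$ points and $n-k$ empty patterns. For $\varphi=1$ we have $\Psi_\varphi(\mathcal L(n,r_n))=kM/n\to Rf(\lambda)$. Apply Proposition \ref{Pplay}.
\end{proof}

The nets built so far refine their registers forever. One might expect that formulas like those of \cite{V14} exist at least for nets whose output keeps starting afresh. The next theorem shows that they need not. Recall that a real number is \emph{computable} if an algorithm approximates it to any prescribed accuracy.

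\begin{theorem}\label{T4}
There is a net whose sequence of ISIs is, at every $\lambda$, a concatenation of i.i.d.\ cycles of finite mean duration, and whose ISI distribution consists of two atoms, at 50 and 100. The masses of the atoms and the output intensity do not depend on $\lambda$, and they are not computable numbers.
\end{theorem}

\begin{proof}
Consider the stack program which tosses a fair coin until the first head, records the number $n$ of tails, and then runs the $n$-th Turing machine. Let $\mathcal M$ be the order machine which simulates it from a single start. Let $h_n$ be the probability that $\mathcal M$ halts, given $n$. The tosses which give $n$ are independent of the other draws, so (\ref{faults}) also holds given $n$. By Lemma \ref{Lst}, $h_n\ge2/3$ if the Turing machine halts, and $h_n\le1/3$ otherwise.

The number $h=\Pr\{\mathcal M\text{ halts}\}=\sum_n2^{-n-1}h_n$ is not computable. Indeed, the probability of obtaining $n$ and halting within $k$ steps is a computable rational number, since it depends only on the order of at most $k$ draws. So each term of the sum can be approximated from below. If $h$ were computable, we could continue until the sum of these approximations is within $2^{-n-3}$ of $h$. This would give $h_n$ within $1/4$, and would decide the halting problem.

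Now let an order machine repeat the following cycle. Set $\theta$ to the maximum of two draws, return $\mathcal M$ to its initial state, and open a pool with two further draws. Then make passes $k=1,2,\dots$. In each pass toss a $\theta$-coin. Heads ends the cycle. On tails add a draw to the pool and, unless $\mathcal M$ has already halted, execute its next step. If $\mathcal M$ halts in this step, make an \emph{excursion}: toss pairs of $\gamma$-coins until both show heads, where $\gamma$ is the third smallest number in the pool. Only the three smallest numbers need be stored. Pad the program so that the opening takes $c_1$ steps, a pass takes $c_2$ steps apart from the excursion, and a pair of tosses takes $c_3$ steps.

The mean number of passes is $\E\theta^{-1}=2$. The first $k$ tosses are all tails with probability $\E(1-\theta)^k=2/((k+1)(k+2))$. In pass $k$ the number $\gamma$ is the third smallest of $k+2$ uniform numbers, so $\E\gamma^{-2}=(k+1)(k+2)/2$. These two factors cancel. By independence, the mean number of pairs tossed in a cycle is
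$$
\sum_k\Pr\{\mathcal M\text{ halts at step }k\}=h.
$$
So the cycles have finite mean length, and the long-run fraction of steps spent in excursions is
$$
\varrho=\frac{c_3h}{c_1+2c_2+c_3h}.
$$
This number is not computable. By Lemma \ref{Lord} it is also the fraction of frames.

Draw a register $x$ once, before the first cycle. In frame $n$ emit $nR+x$ and, during excursions, also $nR+50+x$. The blocks of Lemma \ref{Lord} are i.i.d., hence so are the cycles of ISIs, and their mean duration is finite by Wald's identity. The output intensity is $(1+\varrho)/100$. The atom at 50 has mass $2\varrho/(1+\varrho)$, and the remaining mass is at 100.
\end{proof}

\section{Examples}

\emph{Forbidden distributions.} The distribution $\delta_u$, $u>0$, occurs exactly when $u$ is rational. The distribution $q\,\delta_{\sqrt2}+(1-q)\,\delta_{3-\sqrt2}$ occurs exactly when $q=1/2$, since an integer sum must contain the two values equally often.

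\emph{Peaks away from the delays.} Mix $\delta_{\sqrt2}$ with the uniform distribution on $[0;1]$, giving the latter any small positive rational weight. By Lemma \ref{Lac} and Theorem \ref{T2}, one net has this ISI distribution at all $\lambda$. Thus a $\delta$-peak need not stand at a sum or difference of delays.

\emph{Singular continuous distributions.} The Cantor distribution on $[0;1]$ is 2-closable, by the pair $(u,1-u)$, and is computable in the limit. So one net has it at all $\lambda$.

\emph{Finite windows.} Let $\nu$ be any distribution on $[0;\infty[$ with $\nu(]T;\infty[)>0$. Spread this mass uniformly over $]T;T+1]$. By Lemma \ref{Lac} and Theorem \ref{T1}, some net at some $\lambda$ has an ISI distribution which coincides with $\nu$ on $[0;T]$.

\emph{Sharp tuning.} Put $A(n,r)=1$ if $|r-1|\le2^{-n}$, and $A(n,r)=0$ otherwise. By Theorem \ref{T3}, some net has output intensity 1 at $\lambda=1$ and output intensity 0 at every other $\lambda$.

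\section{Conclusions and discussion}

We have determined the ISI distributions with bounded support, and the bounded input-output relations, of finite nets of threshold 2 BNs with delays in $\tau\mathbb N$ and one Poisson input. A threshold and delayed feedback, the two mechanisms proposed in \cite{V14}, suffice to produce every such distribution which has a density part, however small. Inhibition is not needed. The only obstruction is arithmetic. A net holds finitely many phases, so its output must either return to old phases, which closes cycles of ISIs, or take new phases from the input, which creates a density part.

The input is essential here, since a net which is no longer fed becomes periodic. The Poisson stream supplies ever finer phases, and comparisons between them give the net an unbounded memory.

The results have definite limits. The constructions need exact delays, and their convergence is extremely slow, so they describe the model rather than a plausible biological mechanism. The output in Theorems \ref{T1}--\ref{T3} consists of ever longer periodic pieces and is not a renewal stream. We have not determined which distributions occur in a stationary ergodic regime, although Theorem \ref{T4} shows that they need not be computable. For distributions with unbounded support we have proved only that closability is necessary.

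\end{document}
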